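# Critical Exponent of Network-Wide Congestion in a Random-Walk Model of Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of critically loaded Markovian buffers of size $L$, in which packets are routed, and on overflow deflected, by a reversible random walk. We prove that, for a fixed network and $L\to\infty$, all buffers are full together with probability $L^{-\gamma+o(1)}$. On every vertex-transitive graph we determine $\gamma$ from the spectrum up to absolute constants, for all route and deflection lengths. For large graphs which relax much faster than their mean hitting time and have no exceptionally light or remote nodes, we find its exact limit. This gives a sharp threshold in the deflection length, beyond which network-wide losses have non-integrable power-law correlations in time.

---

Power grids, road systems and the Internet all carry a fluctuating load through elements of limited capacity. Their breakdown has been studied by removing nodes [1], and by passing the load of a failed element to the others, which can set off a cascade [2,3]. These descriptions leave out the fluctuations of the queues in time, as do fluid models of overflow [4].

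Yurkevich, Lerner, Stepanenko and Constantinou [5] showed that such fluctuations are anomalously strong in a single critically loaded buffer. A buffer of size $L$ is then full for a fraction of order $1/L$ of the time, and its loss correlations decay as $t^{-1/2}$ for $1\ll t\ll L^2$. They proposed this node as a building block for the congestion of extended networks. The question this raises is how likely coupled critical nodes are to fail together. For $n$ independent nodes the probability would be of order $L^{-n}$.

The question concerns an obliquely reflected Brownian motion near the corner of an orthant. In two dimensions the corner is well understood [6,7]. Without deflection of packets one is led to exit times from cones [8], whose exponents are in general not explicit. Baker, Hambly and Jettkant [9] studied the mean-field limit of such reflected systems, and their breakdown when the overflow is conserved or amplified. Closest to our problem, Bruggeman and Sarantsev [10] found sufficient conditions for avoiding the corner in any dimension, by comparing a quadratic form with a squared Bessel process. Equation (15) below is their argument in our notation. It bounds the exponent from one side, and our main task is to find matching bounds, uniform in the size of the network.

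In this Letter we show that, for Markovian traffic with reversible routing, network-wide congestion has a critical exponent $\gamma$ which can lie far from $n$ on either side. On a vertex-transitive graph where overflowing packets are simply dropped, $\gamma$ is of order $n\sqrt\sigma$, with $\sigma$ the mean route length. If instead a packet may try $\tau$ buffers on average, then on large, rapidly relaxing graphs without exceptionally light or remote nodes $\gamma$ approaches $1+\tau_c/\tau$. The scale $\tau_c$ is given by the route length and the mean hitting time of the graph. For $\tau\gg\tau_c$ the whole network has the exponent of a single node.

We take a connected graph with $n\ge2$ nodes and weights $c_{ij}=c_{ji}\ge0$, where $c_{ii}=0$ and $\sum_{ij}c_{ij}=1$. Let $\mu_i=\sum_jc_{ij}$ and $P_{ij}=c_{ij}/\mu_i$, and fix $a,b\in[0,1)$. Each node holds at most $L$ packets, and the dynamics is a continuous-time Markov chain:

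- New packets arrive at node $i$ at rate $(1-a)\mu_i/2$.
- A nonempty node $i$ serves at rate $\mu_i/2$. The served packet goes on to $j$ with probability $aP_{ij}$, and leaves the network with probability $1-a$.
- A packet which finds buffer $i$ full is deflected at once to $j$ with probability $bP_{ij}$ and tries again. With probability $1-b$ it is discarded.

The nominal arrival rate of every node thus equals its service rate. The mean number of nodes on a route and the mean number of attempts allowed are

$$\sigma=\frac1{1-a},\qquad \tau=\frac1{1-b}.\tag{1}$$

We characterize congestion by the stationary probability $\rho_L$ that all buffers are full, and by the probability $\mathcal G_L(t)$ that they are all full at time $t$ given that they were at time $0$.

**Theorem 1.** *For every such network there is $\gamma\in(0,\infty)$ such that*

$$\rho_L=L^{-\gamma+o(1)},\qquad \mathcal G_L(t)=t^{-\gamma/2+o(1)},\tag{2}$$

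*the first as $L\to\infty$, and the second as $t\to\infty$ uniformly in $L\ge\sqrt t$.*

We first construct $\gamma$ in the continuum. Its positivity will follow from Theorem 2. Averages are written $\langle\ldots\rangle$. Inequalities, functions and undotted products of vectors are componentwise. In the proof of Theorem 1, constants may depend on the network.

Let $x_i$ be the number of vacant places in buffer $i$, let $D=\operatorname{diag}\mu$, and put

$$\Gamma=D(1-aP),\qquad A=D(1-bP),\qquad G=A^{-1}.\tag{3}$$

These matrices are symmetric and positive definite. The number $G_{ij}\mu_j\ge0$ counts the mean visits to $j$ of a walk from $i$ killed with probability $1-b$ per step. In particular $G\mu=\tau\mathbf 1$. To $x$ we attach the potential $y=Gx$ and the norm $H(x)=\max_i|y_i|$.

The reflection of a path $w$ with $w(0)\ge0$ is the path $x=w+Au\ge0$, where $u$ is nondecreasing, $u(0)=0$, and $u_i$ grows only when $x_i=0$. Equivalently [11],

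$$u_i(t)=\sup_{t'\le t}\big[b(Pu(t'))_i-w_i(t')/\mu_i\big]_+ .\tag{4}$$

The right-hand side is a monotone contraction in $u$. Hence $u$ is unique, nonincreasing in $w$, and Lipschitz in $w$ in the uniform norm.

Let $X$ be the reflection of $X(0)+B$, where $B$ is a Brownian motion with covariance $\Gamma$. Its potential is $GB+v$ with $v=y(0)+u$, and Eq. (4) becomes

$$v_i(t)=\max\Big\{y_i(0),\ \sup_{t'\le t}\big[b(Pv(t'))_i-B_i(t')/\mu_i\big]\Big\}.$$

So *the potential at every time is nondecreasing in the initial potential*. Among the states with $H\le h$, the largest potential belongs to the flat state $x^h=h\mu/\tau$, for which $y=h\mathbf1$. We define

$$f(r)=\mathbb P_0\{H(X(1))<r\},\qquad p_h(r)=\mathbb P_{x^h}\{H(X(1-r^2))<hr\},\tag{5}$$

the latter for $r\le1/2$. Note that $f>0$, since $B$ stays in any ball around $0$ up to time $1$ with positive probability.

Monotonicity and Brownian scaling give $p_h(rr')\ge p_h(r)p_h(r')$ and $p_h(r)\le f(2hr)$. For a converse, start at $x^h$ and add the drift $-x^h/T$, with $T=1-r^2$. The driving path then dominates $B$ on $[0,T]$ and equals it at $T$. By Eq. (4), the final potential is at most that of the process started at $0$. Removing the drift by the Cameron–Martin formula and Hölder's inequality, we get $f(hr)\le C_{h,\epsilon}\,p_h(r)^{1-\epsilon}$ for every $\epsilon\in(0,1)$. The subadditive lemma now yields a finite $\gamma\ge0$, independent of $h$, such that

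$$f(r)=r^{\gamma+o(1)},\qquad p_h(r)=r^{\gamma+o(1)},\qquad p_h(r)\le r^\gamma .\tag{6}$$

The first two relations hold as $r\to0$. The last holds for all $h$ and all $r\le1/2$.

To pass to discrete packets, let $\xi(t)$ be the vacancy vector of the network in which every node always has a packet to serve. It agrees with the true vacancy vector until a coordinate reaches $L$. Services and first attempts to enter a buffer form a centered random walk $S$ with covariance $\Gamma$. Each rejection at $i$ adds $e_i-e_j$ if the packet is deflected to $j$, and $e_i$ if it is discarded. The mean of this increment is $Ae_i/\mu_i$. Thus

$$\xi=\xi(0)+S+S'+Au,\tag{7}$$

where $\mu_iu_i$ counts the rejections at $i$, and $S'$ is a martingale making one bounded step per rejection. Since $u_i$ grows only when $\xi_i=0$, the path $\xi$ is the reflection of $\xi(0)+S+S'$.

The number $\mathcal N$ of rejections up to time $t\ge1$ has all moments, and $\mathcal N\le C\sup|S+S'|$ by the Lipschitz property. Burkholder's inequality gives $\|\sup|S'|\|_q\le C\|\mathcal N\|_q^{1/2}$ for $q\ge2$. Hence $\|\mathcal N\|_q\le C\sqrt t$ and $\|\sup|S'|\|_q\le Ct^{1/4}$. It follows that $\xi(s^2\,\cdot)/s$ converges in law to $X$ whenever $s\to\infty$ and $\xi(0)/s\to X(0)$. It also follows that, for all $q>0$, $s\ge1$ and $\xi(0)$,

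$$\Big\langle\sup_{t\le s^2}H\big(\xi(t)-\xi(0)\big)^q\Big\rangle\le C_qs^q.\tag{8}$$

We also need the fact that the finite network is monotone. Run two copies with the same clocks, and attach the same deflection path to each ring. Removing a packet from both copies preserves the order of their queues, and so does offering both a packet along the same path. If only the fuller copy can serve, its queue at that node was strictly longer, so the order again survives. Consequently $\mathcal G_L(t)$ decreases to $\rho_L$ as $t$ grows.

For the upper bounds in Eq. (2), fix $0<\theta<\gamma$ and put $V_s(x)=\min\{1,(s/H(x))^\theta\}$. By Eq. (6) and monotonicity, $\langle H(X(1))^{-\theta'}\rangle_x$ is bounded in $x$ for each $\theta'\in(0,\gamma)$. The probability that $H(X(1))<H(x)/2$ decays faster than any power of $H(x)$. Hölder's inequality therefore gives $\langle H(X(1))^{-\theta}\rangle_x\le CV_1(x)$. We claim that

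$$\big\langle V_{rs}(\xi(s^2))\big\rangle_x\le C_1r^\theta V_s(x)\tag{9}$$

for all $x$, all $r\le 1/2$ and all $s\ge s_0(r)$, with $C_1$ independent of $r$. If $H(x)\ge Rs$, Eq. (8) with $q=\theta+1$ bounds the left-hand side by $[(2r)^\theta+C/R]V_s(x)$, which suffices for large $R=R(r)$. If $H(x)\le Rs$, the claim follows from the bound for $X$ and convergence in law, which is uniform over compact sets of starting points.

Apply Eq. (9) successively at the scales $s=r^k\sqrt{t/2}$, $k\ge0$, which exceed $s_0$. This takes time less than $t$, and the number of steps is $m=\ln t/(2\ln(1/r))+O(1)$. Since the initial state is arbitrary, $\mathbb P\{\xi(t)=0\}\le(C_1r^\theta)^m$. Taking $r$ small and $\theta$ close to $\gamma$, we obtain $\mathbb P\{\xi(t)=0\}\le t^{-\gamma/2+o(1)}$. For $L\ge\sqrt t$, Eq. (8) then gives

$$\mathcal G_L(t)\le\mathcal G_L(t^{1-\epsilon})\le t^{-(1-\epsilon)\gamma/2+o(1)}+C_qt^{-q\epsilon/2}$$

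for every $\epsilon\in(0,1)$ and every $q$. Together with $\rho_L\le\mathcal G_L(L^2)$, this proves both upper bounds.

For the lower bounds, fix $\theta>\gamma$ and choose $r$ with $p_1(r)>2r^\theta$. By monotonicity and convergence in law, there are $R$ and $s_0$ with the following property. For $s\ge s_0$ and $H(\xi(0))\le s$, with probability at least $r^\theta$ the chain stays in $\{H<Rs\}$ for a time $(1-r^2)s^2$ and ends in $\{H<rs\}$. We iterate until the scale falls below $s_0$, and use the remaining time to fill the boundedly many vacancies by new arrivals. Thus, whenever $H(\xi(0))\le s$,

$$\mathbb P\Big\{\xi(s^2)=0,\ \sup_{t\le s^2}H(\xi(t))<Rs\Big\}\ge s^{-\theta}/C .$$

For $s\le\epsilon_0L$, with $\epsilon_0$ small, no buffer empties on this event. So the bound holds for the finite network too.

It remains to bound below the stationary probability of $\{H\le\epsilon_0L\}$. By monotonicity it suffices to consider an initially empty network at time $L^2$. Until a buffer fills, this is a critical open Jackson network. By Reiman's theorem [12], its queue lengths at time $L^2t$, divided by $L$, converge in law to a nondegenerate Brownian motion reflected at the empty boundary by a continuous map. The path $(1-\epsilon)t\mathbf 1$, $t\le1$, is unchanged by that map, so all its neighborhoods have positive limiting probability. For small $\epsilon$ this gives the required bound, and hence $\rho_L\ge L^{-\theta}/C$. Using $\mathcal G_L\ge\rho_L$ for $\epsilon_0^2L^2\le t\le L^2$ completes the proof of Eq. (2). ∎

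We now express $\gamma$ through the topology. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $P$, with eigenvectors $\phi_k$ orthonormal with respect to $\mu$ and $\phi_1=\mathbf 1$. We define

$$\kappa_i=\sum_{k=1}^n\frac{1+(\sigma-1)(1-\lambda_k)}{1+(\tau-1)(1-\lambda_k)}\,\phi_k(i)^2,\qquad \kappa=\sum_i\mu_i\kappa_i,\qquad\kappa_*=\max_i\kappa_i.\tag{10}$$

Thus $\kappa\ge1$ is the same sum without the factors $\phi_k(i)^2$, and involves only the eigenvalues.

**Theorem 2.** *For every network with $\tau\ge\sigma$,*

$$\kappa\le\gamma\le36\,\kappa_* .\tag{11}$$

*For every network with $\tau\le\sigma$,*

$$\frac{n^2\mu_{\min}}{48}\min\Big\{\frac\sigma\tau,\sqrt\sigma\Big\}\le\gamma\le\min\{\kappa,2n\sqrt\sigma\}\le2n\min\Big\{\frac\sigma\tau,\sqrt\sigma\Big\}.\tag{12}$$

*In particular, on every vertex-transitive weighted graph and for all $\sigma,\tau$, the ratio $\gamma/\min\{\kappa,2n\sqrt\sigma\}$ lies between $1/96$ and $36$.*

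The last assertion follows from the first two, because transitivity gives $\kappa_*=\kappa$ and $\mu_i=1/n$, while $\kappa\le n$ for $\tau\ge\sigma$.

For the proof put $\Lambda=\tau/\sigma$, $K=G\Gamma$ and $Q=G\Gamma G$. With $g_k=1/(1-b\lambda_k)$ and $K_k=(1-a\lambda_k)g_k$, we have

$$G=\sum_kg_k\phi_k\phi_k^T,\quad Q=\sum_kK_kg_k\phi_k\phi_k^T,\quad K_{ii}=\Lambda\mu_i\kappa_i,\quad G_{ij}\le G_{jj}\le\tau\kappa_*.\tag{13}$$

The last inequality uses $g_k\le\sigma K_k$. For $\tau\ge\sigma$ all $K_k\le\Lambda$. For $\tau\le\sigma$ all $K_k$ lie in $[\Lambda,2]$, which gives the last inequality in Eq. (12).

Our main tool is a comparison principle for the operator

$$\mathcal HU=x\cdot\nabla U+\operatorname{tr}(\Gamma\nabla^2U)-\nabla U\cdot\Gamma\nabla U.\tag{14}$$

- (i) If $U$ is smooth on the orthant, $\mathcal HU\ge J$, and $(A\nabla U)_i\ge0$ wherever $x_i=0$, then $\gamma\ge J$.
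- (ii) Let $U$ be continuous with values in $[0,\infty]$, smooth where finite, with $U(0)=0$ and $U\ge H$ for large $H$. If both inequalities in (i) are reversed wherever $U$ is finite, then $\gamma\le J$.

To see this, put $\bar t=1-t$ and $Z=\bar t^{-J/2}\exp[-U(X/\sqrt{\bar t})]$, with $X(0)=0$. By Itô's formula, up to a local martingale,

$$dZ=Z\Big[\frac{J-\mathcal HU}{2\bar t}\,dt-\frac{(A\nabla U)\cdot du}{\sqrt{\bar t}}\Big].$$

In case (i), $Z$ is a positive supermartingale, and its value at $t=1-r^2$ gives $f(r)\le Cr^J$. In case (ii), $Z$ stopped on reaching zero is a bounded submartingale on $[0,1-r^2]$. This gives $r^J\le f(2r^{1-\epsilon})+\exp(-r^{-\epsilon})$ for small $r$. Both conclusions now follow from Eq. (6).

The simplest choice is $U=\Phi/(2\Lambda)$ with $\Phi=x\cdot Gx$. Here $A\nabla U=x/\Lambda$, so the boundary terms vanish, and

$$\mathcal HU=\kappa+\Lambda^{-2}\sum_kg_k(\Lambda-K_k)(\phi_k\cdot x)^2.\tag{15}$$

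Hence $\gamma\ge\kappa$ for $\tau\ge\sigma$, and $\gamma\le\kappa$ for $\tau\le\sigma$. At $\tau=\sigma$ we recover the independent value $\gamma=n$.

The upper bound in Eq. (11) is harder, since the vacancies might gather in a few nodes, far from the flat state in which the sum in Eq. (15) vanishes. We control this with a nonlinear energy which forbids high peaks of the potential. Note that $(Ay)_i=b\sum_jc_{ij}(y_i-y_j)+\mu_iy_i/\tau$. For convex $F$ with $F(0)=0$, this gives a discrete form of Kato's inequality,

$$AF(y)\le xF'(y),\qquad\text{and hence}\qquad F(y)\le G\big(xF'(y)\big).\tag{16}$$

Take $U=\sum_ix_iF(y_i)$, with $F$ also smooth and increasing, and write $F_i=F(y_i)$. Then

$$\nabla U=F+G(xF'),\qquad\operatorname{tr}(\Gamma\nabla^2U)=2\sum_iK_{ii}F_i'+\sum_iQ_{ii}x_iF_i''.\tag{17}$$

By Eq. (16), $(A\nabla U)_i\le0$ when $x_i=0$, as (ii) requires.

We need two lower bounds on the gradient term in Eq. (14). For $\tau\ge\sigma$ we can write $\Gamma=\eta A+(1-\eta)D$ with $\eta\in[0,1]$. So $K$ has nonnegative entries, and $Q=\eta G+(1-\eta)GDG$. Counting only those visits from $k$ to $j$ which follow a visit to $i$ gives $G_{kj}\ge G_{ki}G_{ij}/G_{ii}$. Therefore $Q_{ij}\ge Q_{ii}G_{ij}/G_{ii}$, and Eqs. (13) and (16) yield

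$$\nabla U\cdot\Gamma\nabla U\ge(xF')\cdot Q(xF')\ge\frac1{\tau\kappa_*}\sum_iQ_{ii}x_iF_iF_i'.\tag{18}$$

For the second bound, put $I=\sum_ix_iF'_i$ and use $\Gamma\mathbf1=\mu/\sigma$. For any $\beta>0$,

$$\nabla U\cdot\Gamma\nabla U\ge2\beta\,\mathbf1\cdot\Gamma\nabla U-\beta^2/\sigma\ge2\beta\Lambda I-\beta^2/\sigma.\tag{19}$$

We now choose $h_*^2=\Lambda\tau\kappa_*$ and

$$F(y)=\frac{2h_*}\Lambda\tan\frac y{2h_*},\qquad0\le y<\pi h_*,\tag{20}$$

with $U=\infty$ for $H\ge\pi h_*$. At a node where $y$ is maximal we have $x_i\ge\mu_iy_i/\tau$, so $U$ does diverge as $H\uparrow\pi h_*$.

This $F$ solves $F''=FF'/(2\tau\kappa_*)$. Hence one half of the bound (18) cancels the last sum in Eq. (17) exactly, whatever the values of $Q_{ii}$. Next, $x\cdot\nabla U=\sum_ix_i(F_i+y_iF'_i)\le2\pi h_*I$. Since $F'$ is increasing, $I=F'\cdot Ay\ge\tau^{-1}\sum_i\mu_iy_iF_i'$. Also $F'\le2/\Lambda$ for $y\le\pi h_*/2$. Therefore

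$$2\sum_iK_{ii}F'_i\le2\Lambda\kappa_*\Big(\frac2\Lambda+\frac{2\tau I}{\pi h_*}\Big)=4\kappa_*+\frac4\pi h_*I.$$

Using one half of the bound (19) with $\beta=8h_*/\Lambda$, we find

$$\mathcal HU\le4\kappa_*+\Big(2\pi+\frac4\pi-8\Big)h_*I+32\kappa_*\le36\kappa_*,$$

which proves Eq. (11).

For the lower bound in Eq. (12), let $T=\max\{\tau,\sqrt\sigma\}$ and take $U$ with

$$\partial_iU=\beta-\frac\beta{2T}e^{-x_i/d},\qquad d^2=\frac{\mu_{\min}}T .$$

At $x_i=0$ we have $(A\nabla U)_i\ge\mu_i\beta\,[1/\tau-1/(2T)]\ge0$. Each node contributes at least $\frac12\beta d\,(x_i/d+e^{-x_i/d})\ge\frac12\beta d$ to the first two terms of Eq. (14). Since $\Gamma\le2D$ as quadratic forms, $\nabla U\cdot\Gamma\nabla U\le2\beta^2/\sigma+\beta^2/T^2\le3\beta^2/\sigma$. Thus $\mathcal HU\ge n\beta d/2-3\beta^2/\sigma$. The choice $\beta=nd\sigma/12$ gives $\gamma\ge n^2\mu_{\min}\sigma/(48T)$, as claimed.

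It remains to show that $\gamma\le2n\sqrt\sigma$. After the last zero of $X_i$, the reflections can only decrease it. So for $X(0)=0$ we have $X_i(1)\le\sup_{t\le1}[B_i(1)-B_i(t)]$. By time reversal, $f(Cr)$ is at least the probability that $r\mathbf1+B$ stays in the open orthant up to time $1$. By the theorem on exit from cones [8], this probability is of order $r^p$. Here $p$ is the degree of the homogeneous solution of $\operatorname{tr}(\Gamma\nabla^2V)=0$ which is positive in the orthant and vanishes on its boundary. Hence $\gamma\le p$.

The function $V\exp(-x\cdot\Gamma^{-1}x/4)$ is a positive eigenfunction of $-\nabla\cdot\Gamma\nabla+x\cdot\Gamma^{-1}x/4$, with eigenvalue $p+n/2$. This eigenvalue is therefore at most every Dirichlet Rayleigh quotient. We use the trial function $\prod_i\sin[\pi x_i/(l\sqrt{\mu_i})]$ on the box $0<x_i<l\sqrt{\mu_i}$. The mixed derivatives integrate to zero, and $\Gamma^{-1}\le\sigma D^{-1}$, so

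$$p\le\min_{l>0}\,n\Big(\frac{\pi^2}{l^2}+\frac{\sigma l^2}{12}\Big)=\frac{\pi n\sqrt\sigma}{\sqrt3}<2n\sqrt\sigma .$$

This completes the proof of Theorem 2. ∎

Thus on transitive graphs plain dropping ($\tau=1$) gives $\gamma\asymp n\sqrt\sigma$: with long routes, full buffers strongly avoid one another. Deflection works in the opposite direction. On a ring with $\sigma=1$, for example, $\gamma\asymp1+n/\sqrt\tau$.

When deflections are long compared with the relaxation time $t_{\rm rel}=\max\{1,(1-\lambda_2)^{-1}\}$, the constant can be removed. Let $t_i=\sum_{k\ge2}\phi_k(i)^2/(1-\lambda_k)$. This is the mean time for the stationary walk $P$ to hit $i$, and $t_{\rm hit}=\sum_i\mu_it_i$ is Kemeny's constant [13]. We put

$$\tau_c=t_{\rm hit}+(\sigma-1)(n-1).\tag{21}$$

**Theorem 3.** *Consider a sequence of networks, with $\sigma$ and $\tau$ allowed to vary.*

*(a) If $\tau\ge\sigma$ and $\delta\equiv\kappa_*^2t_{\rm rel}/(\kappa\tau)\to0$, then $\gamma/\kappa\to1$.*

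*(b) Suppose that $t_{\rm rel}=o(t_{\rm hit})$, $\max_it_i=O(t_{\rm hit})$ and $1/\mu_{\min}=O(n)$. If $\tau_c/\tau\to\omega\in[0,\infty]$, then*

$$\gamma\to1+\omega.\tag{22}$$

By Eq. (11), part (a) needs only an upper bound. We steer the network towards congestion by acting on the total vacancy $M=\sum_ix_i$ alone, and show that the potential stays flat by itself.

Fix $R\ge2$ and $r\le1/(2R)$. Below, $o(1)$ refers to $\delta\to0$ at fixed $R$ and $r$. Let $h_0^2=\Lambda\tau\kappa$, and start $X$ at $x^h$ with $h=2Rh_0$. On $[0,T]$, where $T=1-r^2$, give the noise the drift $-\mu M/\bar t$. This drift grows at most linearly in $\sup|B|$, so Girsanov's theorem applies [14] and all moments are finite. Averages now refer to the new measure $\tilde{\mathbb P}$. Since $\mu\cdot\Gamma^{-1}\mu=\sigma$, its entropy relative to $\mathbb P$ is

$$\mathcal E=\frac\sigma2\int_0^T\frac{\langle M^2\rangle}{\bar t^2}\,dt .$$

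The mean potential is $\mu\cdot y=\tau M$. The deviation from it is $z=y-\tau M\mathbf1=G^\perp x$, with $G^\perp=G-\tau\mathbf1\mathbf1^T$. We have $\Phi=\tau M^2+x\cdot z$, where $x\cdot z\ge0$. For the normalized averages $\varphi=\langle\Phi\rangle/(\Lambda\kappa)$ and $m=\langle(\tau M)^2\rangle/h_0^2$, Itô's formula gives

$$\dot\varphi=1-2m/\bar t,\qquad\varphi(0)=4R^2,\qquad m\le\varphi\le5R^2.\tag{23}$$

We measure flatness by $W=\sum_ix_i(z_i)_+^3$, which vanishes initially. Its gradient is $\nabla W=z_+^3+3G^\perp(xz_+^2)$. At $x_i=0$,

$$(A\nabla W)_i=(Az_+^3)_i-3\mu_i\sum_jx_j(z_j)_+^2\le0,$$

by Eq. (16) with $F(y)=(y-\tau M)_+^3$. So the reflections do not increase $W$. Nor does the drift, because $G^\perp\mu=0$ implies $\mu\cdot\nabla W\ge0$. The second-order Itô term is

$$3\sum_i(G^\perp\Gamma)_{ii}(z_i)_+^2+3\sum_i(G^\perp\Gamma G^\perp)_{ii}\,x_i(z_i)_+\le6\Lambda\kappa_*t_{\rm rel}\Phi.$$

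Here we used $(G^\perp\Gamma)_{ii}\le\Lambda\kappa_*\mu_i$ and $z_+\le y$. We also used $g_k\le t_{\rm rel}$ for $k\ge2$, which gives $\sum_i\mu_iz_i^2\le t_{\rm rel}\Phi$ and $(G^\perp\Gamma G^\perp)_{ii}\le\Lambda\kappa_*t_{\rm rel}$. Integrating, we find for all $t\le T$

$$\tau\kappa_*\langle W\rangle\le30R^2\delta\,h_0^4.\tag{24}$$

For any $\epsilon>0$ we have

$$x\cdot z\le\epsilon h_0M+\frac W{(\epsilon h_0)^2},\qquad 0\le H-\tau M\le\epsilon h_0+\frac{\tau\kappa_*W}{(\epsilon h_0)^3}.$$

The bound on $H$ follows from Eq. (16) with $F(y)=(y-\tau M-\epsilon h_0)_+$, together with $G_{ij}\le\tau\kappa_*$. As $\epsilon$ is arbitrary, Eqs. (23) and (24) imply, uniformly on $[0,T]$,

$$\varphi-m=o(1),\qquad\langle H-\tau M\rangle=o(h_0).\tag{25}$$

Equation (23) now closes:

$$\frac d{dt}\frac\varphi{\bar t}=\frac1{\bar t}-\frac m{\bar t^2}+o(1),\qquad\frac d{dt}\frac\varphi{\bar t^2}=\frac1{\bar t^2}+o(1).$$

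The first relation gives

$$\mathcal E=\frac\kappa2\int_0^T\frac m{\bar t^2}\,dt\le\kappa\Big[\ln\frac1r+2R^2+o(1)\Big].$$

The second gives $m(T)\le r^2+4R^2r^4+o(1)\le2r^2+o(1)$. By Chebyshev's inequality and Eq. (25), the event $E=\{H(X(T))<hr\}$ has $\tilde{\mathbb P}(E)\ge1-2/R^2-o(1)$. On the other hand, Eq. (6) gives $\mathbb P(E)=p_h(r)\le r^\gamma$, with no network-dependent prefactor. The entropy inequality $\tilde{\mathbb P}(E)\ln[1/\mathbb P(E)]\le\mathcal E+\ln2$ therefore yields

$$\limsup\frac\gamma\kappa\le\Big(1-\frac2{R^2}\Big)^{-1}\Big(1+\frac{2R^2+\ln2}{\ln(1/r)}\Big).$$

Letting $r\to0$ and then $R\to\infty$ proves (a).

In (b), the bound $t_{\rm hit}\le nt_{\rm rel}$ forces $n\to\infty$. Also $t_{\rm hit}\ge(n-1)/2$, so $\tau_c\ge\sigma(n-1)/2$. For $\omega<\infty$ we thus have $\tau\gg\sigma$ and $\tau\gg t_{\rm rel}$. The denominators with $k\ge2$ in Eq. (10) are then uniformly equivalent to $\tau(1-\lambda_k)$, so that

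$$\kappa_i=1+\frac{1+o(1)}\tau\Big[t_i+(\sigma-1)\Big(\frac1{\mu_i}-1\Big)\Big].$$

Hence $\kappa\to1+\omega$, $\kappa_*$ stays bounded, and (a) applies. For $\omega=\infty$ we have $\kappa\to\infty$, because $\kappa$ decreases with $\tau$. Then $\gamma\to\infty$, by Eq. (11) where $\tau\ge\sigma$ and by Eq. (12) where $\tau\le\sigma$. ∎

The assumptions of (b) hold for tori of any fixed dimension $d\ge2$. There $t_{\rm hit}\sim\pi^{-1}n\ln n$ for $d=2$, and $t_{\rm hit}\asymp n$ for $d\ge3$ [13]. They also hold for all growing graphs with bounded $t_{\rm rel}$ whose minimal degree is comparable to the mean degree. This class allows disordered topologies with arbitrarily large hubs.

The exponent governs the loss fluctuations. Let $\mathcal L_N$ be the number of packets which arrive from outside during a time $N$ and find every buffer full, in the stationary state. These arrivals leave the state unchanged and occur at rate $1/(2\sigma)$ while it lasts. So $\langle\mathcal L_N\rangle=N\rho_L/(2\sigma)$, and the variance-to-mean ratio, called the compressibility in Ref. [5], is

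$$\chi_N=1+\frac1\sigma\int_0^N\Big(1-\frac tN\Big)\big[\mathcal G_L(t)-\rho_L\big]\,dt.$$

The integrand is nonnegative. For $N\to\infty$ with $N\le L^{2-\epsilon}$, Theorem 1 gives $\mathcal G_L(N)\gg\rho_L$, and so

$$\chi_N=N^{(1-\gamma/2)_++o(1)}.\tag{26}$$

For $\gamma=1$ this is the single-node exponent of Ref. [5]. Similarly, $\langle\mathcal L_N^2\rangle\le\langle\mathcal L_N\rangle(1+\sigma^{-1}\int_0^N\mathcal G_L\,dt)$. The first and second moment bounds then give the probability of a network-wide loss within one diffusion time:

$$\mathbb P\{\mathcal L_{L^2}>0\}=L^{-(\gamma-2)_++o(1)}.\tag{27}$$

Both laws change at $\gamma=2$. Under the assumptions of Theorem 3(b), this happens at $\tau=(1+o(1))\tau_c$. Below this threshold, the probability (27) vanishes as a power of $L$. Above it there is no power-law suppression, and $\chi_N$ grows as a power of $N$.

We note that $L\to\infty$ is always taken before the network grows, and that prefactors in Eq. (2) are not determined. We have assumed exact criticality, instantaneous deflection, and a common reversible walk for routes and deflections. On heterogeneous graphs the two sides of Theorem 2 differ by the further factor $\kappa_*/\kappa$ or $1/(n\mu_{\min})$.

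In conclusion, we have shown that the critical behavior of a single buffer extends to the whole network in this model, with an exponent set by the competition between routing and deflection. On vertex-transitive graphs the spectrum fixes it up to absolute constants. On the large graphs of Theorem 3(b), sharing the overflow makes the nodes fail together, with long memory, once the permitted number of deflections exceeds the mean hitting time plus $(\sigma-1)(n-1)$.

---

[1] R. Albert, H. Jeong, and A.-L. Barabási, Nature **406**, 378 (2000).

[2] A. E. Motter and Y.-C. Lai, Phys. Rev. E **66**, 065102 (2002).

[3] Y. Moreno, R. Pastor-Satorras, A. Vázquez, and A. Vespignani, Europhys. Lett. **62**, 292 (2003).

[4] S. Fleuren, H. M. Jansen, E. Lefeber, and Y. Nazarathy, arXiv:2001.09611.

[5] I. V. Yurkevich, I. V. Lerner, A. S. Stepanenko, and C. C. Constantinou, *Random Walks in Local Dynamics of Network Losses*, arXiv:cond-mat/0607755.

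[6] S. R. S. Varadhan and R. J. Williams, Commun. Pure Appl. Math. **38**, 405 (1985).

[7] J. M. Harrison, H. J. Landau, and L. A. Shepp, Ann. Probab. **13**, 744 (1985).

[8] R. D. DeBlassie, Probab. Theory Relat. Fields **74**, 1 (1987); R. Bañuelos and R. G. Smits, *ibid.* **108**, 299 (1997).

[9] G. Baker, B. Hambly, and P. Jettkant, arXiv:2503.08837.

[10] C. Bruggeman and A. Sarantsev, Bernoulli **24**, 156 (2018); arXiv:1309.2621.

[11] J. M. Harrison and M. I. Reiman, Ann. Probab. **9**, 302 (1981).

[12] M. I. Reiman, Math. Oper. Res. **9**, 441 (1984).

[13] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs* (unfinished monograph, 2002).

[14] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. (Springer, 1991), Corollary 3.5.16.
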